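\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\AF}{\mathcal{A}_{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Sharpness of the Frequency Inequality\\ for Four or More Copies of a Controllable Delay Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

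\begin{abstract}
We consider $N$ copies of a spectrally controllable linear delay equation, coupled by an autonomous nonlinearity with Lipschitz constant less than $\Lambda$. The equation is retarded, or neutral with finitely many discrete delays under the derivative. The Frequency Theorem bounds the dimension of inertial manifolds by $Nj(\Lambda)$, where $j(\Lambda)\leq\infty$ is determined by the transfer function and the spectrum of one copy. Suppose that the frequency inequality is strictly violated on the imaginary axis. We prove that for $N\geq4$ the number $Nj(\Lambda)$ is exactly the supremum of the Assouad dimension of the set filled by solutions bounded in the past, which is the global attractor whenever one exists. A finite supremum is attained by a $C^{\infty}$ nonlinearity. So no method can give Lipschitz inertial manifolds of smaller dimension for the whole class. The number four is optimal. We give an equation with $j(\Lambda)=\infty$ for which, when $N\leq3$, every bounded nonlinearity from the class has an inertial manifold of dimension $2N$. As an application, we find the exact threshold for the existence of inertial manifolds in a class of equations with small delays in $\R^{N}$, $N\geq4$.
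\end{abstract}

\tableofcontents

\section{Introduction}

We first fix the setting and state the results. Their relation to earlier work is discussed afterwards.

Let $\tau>0$ and let $\E:=C([-\tau,0];\R^{n})$ carry the supremum norm $\|\cdot\|$. The spaces $\Xi:=\R^{m}$ and $\M:=\R^{r}$ carry arbitrary inner products. With the usual notation $x_{t}(\theta)=x(t+\theta)$, consider the control system
\begin{equation}
\label{EQ: Linear}
\frac{d}{dt}\left[x(t)+D_{0}x_{t}\right]=\widetilde{A}x_{t}+\widetilde{B}\xi(t),\qquad y(t)=Cx_{t}.
\end{equation}
Here $\widetilde{A}\colon\E\to\R^{n}$, $\widetilde{B}\colon\Xi\to\R^{n}$ and $C\colon\E\to\M$ are bounded linear operators. We always assume that $D_{0}\phi=\sum_{l}M_{l}\phi(\theta_{l})$ is a finite sum with real matrices $M_{l}$ and points $\theta_{l}\in[-\tau,0)$. The retarded case is $D_{0}=0$.

For $p\in\CC$ let $\alpha(p)$, $\delta(p)$ and $\gamma(p)$ be the matrices that send $v\in\CC^{n}$ to the values of $\widetilde{A}$, $D_{0}$ and $C$ on the function $\theta\mapsto e^{p\theta}v$. Put
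\begin{equation*}
\Delta(p):=p(I+\delta(p))-\alpha(p),\qquad d(p):=\det\Delta(p),\qquad W(p):=\gamma(p)\Delta(p)^{-1}\widetilde{B}.
\end{equation*}
The zeros of $d$ are called \textit{roots} and are counted with multiplicity. We also put
\begin{equation*}
\begin{split}
a_{D}&:=\sup\{\Re p \mid \det(I+\delta(p))=0\}\in[-\infty,\infty),\\
\mu(\nu)&:=\sup\{\|W(p)\| \mid \Re p=-\nu,\ d(p)\neq0\}\in[0,\infty].
\end{split}
\end{equation*}
The following assumption is known as spectral controllability. It holds, for example, if $\widetilde{B}$ is onto.
\begin{description}
\item[(CTRL)] The matrix $[\Delta(p),\widetilde{B}]$ has rank $n$ for every $p\in\CC$.
\end{description}

We study $N$ copies of \eqref{EQ: Linear} coupled by a Lipschitz map $F=(F^{1},\ldots,F^{N})\colon\M^{N}\to\Xi^{N}$, that is,
\begin{equation}
\label{EQ: Nonlinear}
\frac{d}{dt}\left[x^{k}(t)+D_{0}x^{k}_{t}\right]=\widetilde{A}x^{k}_{t}+\widetilde{B}F^{k}(Cx^{1}_{t},\ldots,Cx^{N}_{t}),\qquad k=1,\ldots,N.
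\end{equation}
The Lipschitz constant $\Lip F$ refers to the norms of the orthogonal sums $\M^{N}$ and $\Xi^{N}$. For instance, the equation $\dot{x}(t)=F(x(t-\tau))$ in $\R^{N}$ has this form with $n=m=r=1$.

Let $\AF\subset\E^{N}$ be the set of segments $x_{0}$ of all bounded solutions to \eqref{EQ: Nonlinear} on $(-\infty,0]$. It coincides with the global attractor if there is one. It lies in every closed set that attracts bounded sets, and hence in every inertial manifold.

For a finite set $S$ with at least two points let $\sep S$ be the least distance between its points. The \textit{Assouad dimension} $\dim_{A}\mathcal{S}$ of a metric space $\mathcal{S}$ is the infimum of those $s\geq0$ for which
\begin{equation*}
\#S\leq c\left(\frac{\diam S}{\sep S}\right)^{s}
\end{equation*}
holds with some constant $c$ for all such $S\subset\mathcal{S}$ (see \cite{Assouad}). It is monotone, invariant under bi-Lipschitz maps and equal to $D$ for $\R^{D}$.

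We call $\nu>0$ \textit{admissible} for a number $\Lambda_{0}>0$ if $-\nu>a_{D}$, there are no roots on the line $\Re p=-\nu$, and the \textit{frequency inequality}
\begin{equation}
\label{EQ: Frequency}
\mu(\nu)<\Lambda_{0}^{-1}
\end{equation}
is satisfied. This condition does not depend on $N$. It was used by R.A.~Smith \cite{Smith}. Under it, the Frequency Theorem of M.M.~Anikushin \cite[Theorem 4.3]{AnikushinNeutral} provides a quadratic Lyapunov functional for \eqref{EQ: Nonlinear} with $\Lip F\leq\Lambda_{0}$. The theory of \cite{AnikushinGeom} builds from this functional an inertial manifold of dimension $Nj$, where $j$ is the number of roots with $\Re p>-\nu$.

To describe the best dimension obtainable in this way, for $\Lambda>0$ we put
\begin{equation}
\label{EQ: NuJ}
\nu_{\Lambda}:=\inf\{\nu\geq0 \mid \mu(\nu)\leq\Lambda^{-1}\},\qquad
j(\Lambda):=\#\{\text{roots with }\Re p>-\nu_{\Lambda}\}.
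\end{equation}
If the first set is empty, we put $\nu_{\Lambda}:=\infty$ and $j(\Lambda):=\infty$. The set of $\nu$ with $\mu(\nu)>\Lambda^{-1}$ is open, so $\nu_{\Lambda}>0$ is equivalent to $\mu(0)>\Lambda^{-1}$. Our main result is the following.

\begin{theorem}
\label{TH: Main}
Let \textup{\textbf{(CTRL)}} be satisfied and let $\mu(0)>\Lambda^{-1}$.
\begin{enumerate}
\item[1)] Suppose $j(\Lambda)<\infty$. Then $\dim_{A}\AF\leq Nj(\Lambda)$ for all $N\geq1$ and all $F$ with $\Lip F<\Lambda$. For every $N\geq4$ there is $F\in C^{\infty}$ with $\Lip F<\Lambda$ such that
\begin{equation*}
\dim_{A}\AF=Nj(\Lambda).
\end{equation*}
\item[2)] Suppose $j(\Lambda)=\infty$ and $N\geq4$. Then there are $F\in C^{\infty}$ with $\Lip F<\Lambda$ and arbitrarily large $\dim_{A}\AF$. There is also $F$ of class $C^{\infty}$ away from the origin such that $\Lip F\leq\Lambda$ and $\dim_{A}\AF=\infty$. If $-\nu_{\Lambda}<a_{D}$, the latter map can be taken in $C^{\infty}$ with $\Lip F<\Lambda$.
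\end{enumerate}
In all these examples $F(0)=0$, and the lower bound holds for the intersection of $\AF$ with any neighborhood of zero. Outside a ball, $F$ can be made equal to any prescribed linear map $K_{\infty}$ with $\|K_{\infty}\|<\Lambda$.
\end{theorem}

Thus a Lipschitz submanifold containing $\AF$ has dimension at least $Nj(\Lambda)$ in the example from item 1). When $\dim_{A}\AF=\infty$ in item 2), there is no such submanifold of finite dimension. No invariance, normal hyperbolicity or graph structure is required of the submanifold here.

\begin{remark}
\label{REM: Attractor}
Suppose that $a_{D}<0$ and that \eqref{EQ: Nonlinear} with $F=K_{\infty}$ is exponentially stable. Then the examples are bounded perturbations of a stable linear equation with a stable difference operator. Their semiflows are bounded dissipative and asymptotically smooth, so $\AF$ is a compact global attractor (see \cite{Hale1988}).
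\end{remark}

\begin{remark}
The excluded case $\mu(0)\leq\Lambda^{-1}$ is simple if $a_{D}<0$ and no root is purely imaginary. Then for each $\Lambda_{0}<\Lambda$ all small $\nu>0$ are admissible, and the resulting bound is attained by $F=0$.
\end{remark}

The second theorem shows that the restriction $N\geq4$ cannot be relaxed.

\begin{theorem}
\label{TH: Three}
There exist a number $\Lambda_{1}>1$ and an exponentially stable system \eqref{EQ: Linear} satisfying \textup{\textbf{(CTRL)}}, with $D_{0}=0$, $n=4$, $m=r=1$ and one discrete delay, such that the following holds.
\begin{enumerate}
\item[1)] We have $\mu(\nu)\geq1$ for all $\nu\geq0$. Hence $j(\Lambda)=\infty$ for every $\Lambda>1$.
\item[2)] Let $N\leq3$ and let $F$ be bounded with $\Lip F\leq\Lambda_{1}$. Then \eqref{EQ: Nonlinear} has an inertial manifold of dimension $2N$. More precisely, there is an invariant set $\mathfrak{A}\supset\AF$ that is mapped onto $\R^{2N}$ in a bi-Lipschitz way by a bounded linear operator, and every solution converges exponentially to a solution lying in $\mathfrak{A}$.
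\end{enumerate}
\end{theorem}

For four copies of the same system and the same constant $\Lambda_{1}$, Theorem \ref{TH: Main} gives a compactly supported $F$ whose global attractor has infinite Assouad dimension.

In \cite[Remark 4.3]{AnikushinNeutral} and in \cite{AnikushinParab}, M.M.~Anikushin explained that the frequency inequality is necessary and sufficient for the existence of a common quadratic functional. This makes it optimal within one method. It leaves open whether another method could give inertial manifolds for larger Lipschitz constants or of smaller dimension. Under the hypotheses of Theorem \ref{TH: Main} this never happens for $N\geq4$, and by Theorem \ref{TH: Three} it does happen for each $N\leq3$.

The closest earlier work is the paper of A.~Eden, V.~Kalantarov and S.~Zelik \cite{EKZ}, which continues the counterexamples of A.V.~Romanov \cite{Romanov}. They treat abstract parabolic equations whose linear part is self-adjoint and violates the Spectral Gap Condition at every gap. For such equations they construct smooth nonlinearities with attractors lying in no finite-dimensional Lipschitz or even log-Lipschitz manifold. Sharp conditions for particular non-self-adjoint linear parts were found by V.V.~Chepyzhov, A.~Kostianko and S.~Zelik \cite{CKZ} and by A.~Kostianko and S.~Zelik \cite{KZ}. We borrow two ideas from \cite{EKZ}. One is to pass a solution from mode to mode so that it decays faster and faster. The other is to perturb a family of such solutions slightly in order to place large finite configurations in the attractor.

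In those works the nonlinearity may act directly on infinitely many explicitly known eigenvectors. In \eqref{EQ: Nonlinear} it receives finitely many measurements and acts through finitely many inputs, and there is no explicit spectral information. Moreover, Theorem \ref{TH: Main} gives the exact dimension in the range where inertial manifolds do exist. We know of no earlier result of this kind for general linear parts. On the other hand, we say nothing about log-Lipschitz manifolds.

In stability theory, converses to frequency conditions are known for complex linear feedbacks (D.~Hinrichsen and A.J.~Pritchard \cite{HP}) and for feedbacks with memory (A.~Megretski and S.~Treil \cite{MT}; C.~Guiver and H.~Logemann \cite{GL}). For real static nonlinearities the Circle Criterion can be improved (G.~Zames and P.L.~Falb \cite{ZF}). Our rank-one feedbacks are those of \cite{HP}, and one complex copy, i.e.\ two real ones, is enough to realize them. A dimension bound, however, involves all the lines $\Re p=-\nu$ with $0\leq\nu<\nu_{\Lambda}$ at once. The set where $\|W(p)\|>\Lambda^{-1}$ may be disconnected, so a solution has to jump between different frequencies. During the jump it rotates in two orthogonal planes. This is the origin of the number four.

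Inertial manifolds for equations with small delays were constructed by Yu.A.~Ryabov \cite{Ryabov}, R.D.~Driver \cite{Driver} and C.~Chicone \cite{Chicone}, and in the neutral case by S.~Chen and J.~Shen \cite{ChenShen}. Further sufficient conditions, which do not require small delays, were given recently by G.~Buza and G.~Haller \cite{BuzaHaller}. Corollary \ref{COR: SmallDelays} shows, in particular, that for $\dot{x}(t)=F(x(t-\tau))$ in $\R^{N}$ with $N\geq4$ the largest Assouad dimension of the attractor jumps from $N$ to infinity when $\tau\Lip F$ passes the Ryabov--Driver constant $1/e$.

Section \ref{SEC: Linear} collects facts about the linear system and gives the upper bound. In Section \ref{SEC: Radial} we construct feedbacks that lead a bounded solution to any decay rate below $\nu_{\Lambda}$. Section \ref{SEC: Lower} completes the proof of Theorem \ref{TH: Main}. Section \ref{SEC: Examples} contains the proof of Theorem \ref{TH: Three} and the application to small delays. Some remaining questions are listed in Section \ref{SEC: Discussion}.

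\section{Linear problems and the upper bound}
\label{SEC: Linear}

\subsection{Characteristic roots and admissible exponents}

Put $\Gamma(p):=\gamma(p)\adj\Delta(p)\widetilde{B}$, where $\adj$ denotes the adjugate matrix. Then $W=\Gamma/d$, and both $\Gamma$ and $d$ are entire functions of exponential type. The first two items below are standard.

\begin{lemma}
\label{LEM: Roots}
\begin{enumerate}
\item[1)] For $a>a_{D}$ we have $\|\Delta(p)^{-1}\|=O(|p|^{-1})$ as $|p|\to\infty$ in the half-plane $\Re p\geq a$. In particular, this half-plane contains finitely many roots and $W(p)\to0$ in it.
\item[2)] For $a<a_{D}$ there are infinitely many roots with $\Re p>a$.
\item[3)] Let $\nu_{\Lambda}>0$, $j(\Lambda)<\infty$ and $0<\Lambda_{0}<\Lambda$. Then every $\nu<\nu_{\Lambda}$ close enough to $\nu_{\Lambda}$ is admissible for $\Lambda_{0}$, and exactly $j(\Lambda)$ roots satisfy $\Re p>-\nu$.
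\end{enumerate}
\end{lemma}
\begin{proof}
The functions $\alpha$, $\delta$ and $\gamma$ are bounded in right half-planes. The function $g(p):=\det(I+\delta(p))$ tends to $1$ uniformly as $\Re p\to+\infty$.

1) It suffices to show that $g$ is bounded away from zero for $\Re p\geq a$. Otherwise $g(\sigma_{k}+i\omega_{k})\to0$ with $\sigma_{k}\to\sigma\geq a$. A subsequence of the translates $g(\cdot+i\omega_{k})$ converges locally uniformly to a function that vanishes at $\sigma$ but not identically. By the Hurwitz theorem, $g$ has zeros with real parts close to $\sigma>a_{D}$, which is impossible.

2) Choose $\omega_{k}\to+\infty$ such that $e^{i\omega_{k}\theta_{l}}\to1$ for all $l$. Then $d(p+i\omega_{k})/(i\omega_{k})^{n}\to g(p)$ locally uniformly. Now apply the Hurwitz theorem near a zero of $g$ with $\Re p>a$.

3) By item 2), we have $-\nu_{\Lambda}\geq a_{D}$. Take $\nu_{1}\in(0,\nu_{\Lambda})$ such that no root satisfies $-\nu_{\Lambda}<\Re p\leq-\nu_{1}$. Since $\mu(\nu_{\Lambda})\leq\Lambda^{-1}$, the function $W$ has no poles on the line $\Re p=-\nu_{\Lambda}$. So $W$ is holomorphic on the closed strip $-\nu_{\Lambda}\leq\Re p\leq-\nu_{1}$. It is bounded on the left boundary line, and also on the right one by item 1).

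By the minimum modulus theorem for entire functions of finite order (see \cite[Chapter VIII]{Titchmarsh}), there are $R_{k}\to\infty$ such that $|d(p)|\geq\exp(-R_{k}^{2})$ for $|p|=R_{k}$. Hence $\|W(p)\|\leq\exp(2R_{k}^{2})$ on these circles for large $k$. Fix $b>0$ with $b(\nu_{\Lambda}-\nu_{1})<\pi/2$ and apply the maximum principle to
\begin{equation*}
W(p)\exp\left(-\varepsilon\cos(b(p+\nu_{1}))\right)
\end{equation*}
in the part of the strip where $|p|\leq R_{k}$. Letting $k\to\infty$ and then $\varepsilon\to0+$, we see that $W$ is bounded in the strip. The three lines theorem now gives $\limsup_{\nu\uparrow\nu_{\Lambda}}\mu(\nu)\leq\Lambda^{-1}<\Lambda_{0}^{-1}$.
\end{proof}

We use two classical facts (see \cite[Chapter 12]{Hale1977} and \cite{Henry,KVL}). First, for a linear autonomous equation of the considered type, possibly with complex coefficients, the solutions $e^{pt}q(t)$ with a polynomial $q$ form a complex space whose dimension is the multiplicity of $p$ as a zero of the characteristic determinant. Second, suppose that $-\nu>a_{D}$ and that no root lies on the line $\Re p=-\nu$. Then $\E=\E^{u}\oplus\E^{s}$, where both subspaces are closed and invariant under the semigroup of \eqref{EQ: Linear} with $\xi=0$. The space $\E^{u}$ consists of the segments of the exponential polynomial solutions with exponents in $\Re p>-\nu$. On $\E^{s}$ the norm of the semigroup is $O(e^{-(\nu+\varepsilon)t})$ for some $\varepsilon>0$.

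\subsection{The upper bound}

The next lemma is not new. We include its proof, which uses the Fourier transform as in R.A.~Smith \cite{Smith} and M.~Miklav\v{c}i\v{c} \cite{Miklavcic}, in order to have the bound in the supremum norm.

\begin{lemma}
\label{LEM: Upper}
Let $\nu$ be admissible for $\Lambda_{0}$ and let $j$ roots satisfy $\Re p>-\nu$. If $\Lip F\leq\Lambda_{0}$, then $\dim_{A}\AF\leq Nj$.
\end{lemma}
\begin{proof}
Let $\Pi^{u}$ be the projector onto $(\E^{u})^{N}$ along $(\E^{s})^{N}$. Let $x$ be the difference of two bounded solutions on $(-\infty,0]$. It solves $N$ copies of \eqref{EQ: Linear} with $|\xi(t)|\leq\Lambda_{0}|y(t)|$. Put $\|f\|_{\nu}^{2}:=\int_{-\infty}^{0}e^{2\nu t}|f(t)|^{2}dt$. Below, $c$ denotes constants independent of the two solutions.

Extend $\xi$ by zero to $t>0$. On the line $\Re p=-\nu$ we have $\|\Delta(p)^{-1}\|\leq c(1+|p|)^{-1}$. So the Fourier transform gives a solution $\widetilde{x}$ on $\R$ with the input $\xi$ such that $e^{\nu t}\widetilde{x}(t)$ has norm at most $c\|\xi\|_{\nu}$ in $W^{1,2}(\R)$. Its output satisfies $\|\widetilde{y}\|_{\nu}\leq\mu(\nu)\|\xi\|_{\nu}$.

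For $t\geq0$ the function $\widetilde{x}$ solves the homogeneous equation and is $O(e^{-\nu t})$, so $\Pi^{u}\widetilde{x}_{0}=0$. For $t\leq0$ the function $w:=x-\widetilde{x}$ solves the homogeneous equation and is $O(e^{-\nu t})$, so $w_{t}\in(\E^{u})^{N}$. Therefore $w_{0}=\Pi^{u}x_{0}$ and
\begin{equation*}
\|y\|_{\nu}\leq c\|\Pi^{u}x_{0}\|+\mu(\nu)\Lambda_{0}\|y\|_{\nu}.
\end{equation*}
Since $\|y\|_{\nu}<\infty$, \eqref{EQ: Frequency} gives $\|\xi\|_{\nu}\leq c\|\Pi^{u}x_{0}\|$, and then $\|x_{0}\|\leq c\|\Pi^{u}x_{0}\|$. Thus the projector $\Pi^{u}$, which has rank $Nj$, is bi-Lipschitz on $\AF$.
\end{proof}

Together with item 3) of Lemma \ref{LEM: Roots}, this proves the upper bound in Theorem \ref{TH: Main}.

\subsection{Processes generated by an arbitrary function}

Consider the algebra $\mathcal{P}$ of finite sums $f(p)=\sum_{l}p^{l}\int e^{p\theta}d\lambda_{l}(\theta)$, where the $\lambda_{l}$ are complex measures with compact support in $(-\infty,0]$. It contains the entries of $\Delta$, $\adj\Delta$, $\gamma$ and $\Gamma$, as well as $d$. For a smooth function $z$ we put
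\begin{equation}
\label{EQ: Calculus}
(f(\partial)z)(t):=\sum_{l}\int z^{(l)}(t+\theta)\,d\lambda_{l}(\theta).
\end{equation}
This is the convolution with the distribution whose Laplace transform is $f$. Hence products in $\mathcal{P}$ correspond to compositions.

A \textit{process} is a triple $P=(x,\xi,y)$ of $C^{\infty}$ functions on $\R$, real or complex, that satisfies \eqref{EQ: Linear}. Equivalently, $\Delta(\partial)x=\widetilde{B}\xi$ and $y=\gamma(\partial)x$. We use the same word for several copies of the system. Two processes that agree on an interval longer than $\tau$ can be concatenated. Every smooth $z\colon\R\to\Xi^{\CC}$ generates the process
\begin{equation}
\label{EQ: Image}
P[z]:=\left(\adj\Delta(\partial)\widetilde{B}z,\ d(\partial)z,\ \Gamma(\partial)z\right).
\end{equation}
Such parametrizations are familiar from the algebraic theory of delay systems (see H.~Gl\"{u}sing-L\"{u}erssen \cite{GLu}), and so is the following lemma. It is the only place where \textbf{(CTRL)} is used.

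\begin{lemma}
\label{LEM: SwitchOn}
Let \textup{\textbf{(CTRL)}} hold and let $P$ be a real process consisting of exponential polynomials. Then there is a real process that vanishes for $t\leq1$ and coincides with $P$ for all large $t$.
\end{lemma}
\begin{proof}
By linearity and passage to real parts, it suffices to treat a complex process with $(x,\xi)=e^{p_{0}t}q(t)$, where $q$ is a polynomial. Permute the columns of $[\Delta,-\widetilde{B}]$ to get $[R_{1},R_{2}]$ with an invertible square matrix $R_{1}(p_{0})$. Let $(w_{1},w_{2})$ be the corresponding permutation of $(x,\xi)$. For every smooth $z$ the pair
\begin{equation}
\label{EQ: LocalImage}
\left(-(\adj R_{1})(\partial)R_{2}(\partial)z,\ (\det R_{1})(\partial)z\right)
\end{equation}
is annihilated by $[R_{1}(\partial),R_{2}(\partial)]$.

The operators $R_{1}(\partial)$ and $(\det R_{1})(\partial)$ act bijectively on polynomials multiplied by $e^{p_{0}t}$. Choose $z$ of this form with $(\det R_{1})(\partial)z=w_{2}$. Then \eqref{EQ: LocalImage} equals $(w_{1},w_{2})$, since the difference of the first components is annihilated by $R_{1}(\partial)$. It remains to multiply $z$ by a smooth function that equals $0$ for $t\leq1$ and $1$ for $t\geq2$.
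\end{proof}

\section{Radial feedbacks and connections between modes}
\label{SEC: Radial}

In this and the next section we fix $\Lambda$ with $\nu_{\Lambda}>0$. We identify four real copies of \eqref{EQ: Linear} with two complex copies, and all the processes in this section are processes of these two copies.

\subsection{Modes and radial pairs}

Suppose that $p\in\CC$ and $\zeta\in\Xi^{\CC}$ satisfy
\begin{equation}
\label{EQ: ModeCondition}
-\nu_{\Lambda}<\Re p<0,\qquad d(p)\neq0,\qquad|\zeta|<\Lambda|W(p)\zeta|.
\end{equation}
These conditions are open. By \eqref{EQ: NuJ}, every number in $(-\nu_{\Lambda},0)$ occurs as $\Re p$ for such a pair. For $\iota\in\{1,2\}$ the \textit{mode} $\m=(p,\zeta,\iota)$ is the process that equals
\begin{equation*}
e^{pt}\left(\Delta(p)^{-1}\widetilde{B}\zeta,\ \zeta,\ W(p)\zeta\right)=P\left[e^{pt}\zeta/d(p)\right]
\end{equation*}
in the $\iota$-th complex copy and vanishes in the other one. The number $-\Re p$ is its \textit{rate}. A complex linear operator $K$ \textit{supports} $\m$ if $\|K\|<\Lambda$ and $\xi=Ky$ along $\m$. Such operators form a convex set. This set contains the rank-one operator
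\begin{equation*}
K_{p,\zeta}:=\frac{(\,\cdot\,,W(p)\zeta)}{|W(p)\zeta|^{2}}\,\zeta
\end{equation*}
acting in the $\iota$-th copy.

We will use nonlinearities of the form $y\mapsto K(\ln|y|)y$. At $y\neq0$ the norm of the derivative of such a map is at most
\begin{equation}
\label{EQ: RadialDerivative}
\|K(s)\|+\|K'(s)\|,\qquad\text{where }s=\ln|y|.
\end{equation}
A \textit{radial pair} $(P,K)$ consists of a process $P=(x,\xi,y)$ and a smooth family $K(s)$, $s\in\R$, of complex linear operators, with the following properties.
\begin{description}
\item[(RAD1)] The family $K(\cdot)$ is constant near $+\infty$ and near $-\infty$, and $\|K(s)\|+\|K'(s)\|<\Lambda$ for all $s$.
\item[(RAD2)] The function $|y(t)|$ is positive and strictly decreasing, and $\xi(t)=K(\ln|y(t)|)y(t)$ for all $t$.
\end{description}
Then the processes $e^{i\varphi}P$ with $\varphi\in\R$ obey the same feedback law. The amplitude $|y|$ serves as a clock, which is why the resulting equation is autonomous.

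We say that a radial pair \textit{starts} (\textit{ends}) with a mode if $P$ is a nonzero complex multiple of this mode near $t=-\infty$ (near $t=+\infty$). In this case $K(+\infty)$ (respectively, $K(-\infty)$) supports the mode. We write $\m_{1}\to\m_{2}$ if some radial pair starts with $\m_{1}$ and ends with $\m_{2}$.

\begin{lemma}
\label{LEM: Gluing}
Let a radial pair $(P,K)$ end with $\m_{1}$, let $\m_{1}\to\m_{2}$ and let $K_{2}$ support $\m_{2}$. Then for every $t_{0}$ there is a radial pair $(\widetilde{P},\widetilde{K})$ that ends with $\m_{2}$ and satisfies
\begin{equation*}
\widetilde{P}(t)=P(t)\text{ for }t\leq t_{0},\qquad\widetilde{K}(s)=K(s)\text{ for }s\geq\ln|y(t_{0})|,\qquad\widetilde{K}(-\infty)=K_{2}.
\end{equation*}
In particular, the relation $\to$ is transitive.
\end{lemma}
\begin{proof}
Let $(\widehat{P},\widehat{K})$ realize $\m_{1}\to\m_{2}$. Shift $\widehat{P}$ forward in time by $T$ and multiply it by a constant so that it starts with the same multiple of $\m_{1}$ with which $P$ ends. This only translates the argument of $\widehat{K}$.

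There is now a time interval, beginning after $t_{0}$ and of length tending to infinity with $T$, on which the two processes agree and their feedbacks equal $K(-\infty)$ and $\widehat{K}(+\infty)$, respectively. Concatenate the processes there. The corresponding interval of $s=\ln|y|$ is also arbitrarily long. On it we pass from one operator to the other along the segment joining them, so slowly that \textbf{(RAD1)} holds. Every point of the segment supports $\m_{1}$, which gives \textbf{(RAD2)}. In the same way we pass from $\widehat{K}(-\infty)$ to $K_{2}$ at still smaller values of $s$.
\end{proof}

The next lemma turns an approximate feedback law into an exact one.

\begin{lemma}
\label{LEM: Correction}
Let $y$ and $e$ be smooth functions on a compact interval $\mathcal{J}$ with values in finite-dimensional complex inner product spaces. Suppose that $e$ vanishes near the ends of $\mathcal{J}$, that $y$ has no zeros, and that for some $\beta,\varepsilon>0$ we have
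\begin{equation*}
(\ln|y|)'\leq-\beta,\qquad|y'|\leq\beta^{-1}|y|,\qquad|e|+|e'|\leq\varepsilon|y|.
\end{equation*}
Then there is a smooth family $R(s)$, $s\in\R$, of complex linear operators, vanishing outside the range of $\ln|y|$, such that $R(\ln|y|)y=e$ on $\mathcal{J}$ and
\begin{equation*}
\|R(s)\|+\|R'(s)\|\leq(1+\beta^{-1}+3\beta^{-2})\varepsilon.
\end{equation*}
\end{lemma}
\begin{proof}
Put $R:=|y|^{-2}(\,\cdot\,,y)e$. Its norm is at most $\varepsilon$, and the norm of its derivative along $\mathcal{J}$ is at most $(1+3\beta^{-1})\varepsilon$. Now take $s=\ln|y|$ as the independent variable and extend $R$ by zero.
\end{proof}

\subsection{Jumps between frequencies}

\begin{lemma}
\label{LEM: Jump}
Let $\mathcal{Z}$ be a compact set of pairs $(p,\zeta)$ satisfying \eqref{EQ: ModeCondition}. Then there is $T>0$ such that
\begin{equation*}
(p_{1},\zeta_{1},1)\to(p_{2},\zeta_{2},2)\qquad\text{and}\qquad(p_{1},\zeta_{1},2)\to(p_{2},\zeta_{2},1)
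\end{equation*}
whenever $(p_{1},\zeta_{1}),(p_{2},\zeta_{2})\in\mathcal{Z}$ and $|\Re(p_{1}-p_{2})|\leq1/T$.
\end{lemma}
\begin{proof}
By symmetry, it suffices to prove the first relation. Fix smooth functions $\chi_{1},\chi_{2}\geq0$ such that $\chi_{1}+\chi_{2}=1$, $\chi_{1}=1$ on $(-\infty,0]$ and $\chi_{2}=1$ on $[1,\infty)$. In the $\iota$-th complex copy take the process
\begin{equation*}
(x^{\iota},\xi^{\iota},y^{\iota}):=P\left[\chi_{\iota}(t/T)e^{p_{\iota}t}\zeta_{\iota}/d(p_{\iota})\right].
\end{equation*}
For large $T$ the resulting process $P=(x,\xi,y)$ equals the first mode for $t\leq0$ and the second mode for $t\geq2T-1$. Put $K_{0}:=K_{p_{1},\zeta_{1}}\oplus K_{p_{2},\zeta_{2}}$ and $e:=\xi-K_{0}y$. Then $e$ vanishes outside $[0,2T-1]$, and $\|K_{0}\|$ is bounded by a number less than $\Lambda$ that depends only on $\mathcal{Z}$.

For each $f\in\mathcal{P}$, formula \eqref{EQ: Calculus} gives
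\begin{equation*}
f(\partial)\left[\chi_{\iota}(t/T)e^{pt}\right]=e^{pt}\left(\chi_{\iota}(t/T)f(p)+O(T^{-1})\right)
\end{equation*}
uniformly in $t\in\R$ and in $p$ from a compact set. We apply this to the entries of $d(p)$, $pd(p)$, $\Gamma(p)$ and $p\Gamma(p)$. Put $\nu:=-\Re p_{1}$ and $\mathcal{J}:=[-1,2T]$. On $\mathcal{J}$ we have $e^{-2}\leq e^{\nu t}|e^{p_{\iota}t}|\leq e^{2}$. Consequently, uniformly on $\mathcal{J}$ and over $\mathcal{Z}$,
\begin{equation*}
\begin{split}
y^{\iota}&=\chi_{\iota}(t/T)e^{p_{\iota}t}W(p_{\iota})\zeta_{\iota}+O(e^{-\nu t}/T),\\
\dot{y}^{\iota}&=p_{\iota}y^{\iota}+O(e^{-\nu t}/T),\\
|e|+|\dot{e}|&=O(e^{-\nu t}/T).
\end{split}
\end{equation*}
Since $|y|^{2}=|y^{1}|^{2}+|y^{2}|^{2}$, the first line shows that $e^{\nu t}|y(t)|$ is bounded above and below on $\mathcal{J}$ by positive constants independent of large $T$. The second line then gives $\frac{d}{dt}\ln|y|=-\nu+O(T^{-1})$.

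So Lemma \ref{LEM: Correction} applies with $\beta$ depending only on $\mathcal{Z}$ and with $\varepsilon=O(T^{-1})$. For large $T$ the pair $(P,K_{0}+R(\cdot))$ is radial.
\end{proof}

\begin{corollary}
\label{COR: AllModes}
We have $\m_{1}\to\m_{2}$ for any two modes $\m_{1}$ and $\m_{2}$.
\end{corollary}
\begin{proof}
One or two applications of Lemma \ref{LEM: Jump} connect any two modes of the same rate. Call two rates equivalent if their modes are connected in both directions. By Lemma \ref{LEM: Gluing}, this is an equivalence relation on $(0,\nu_{\Lambda})$. Applying Lemma \ref{LEM: Jump} to $\mathcal{Z}=\{(p+\sigma,\zeta)\mid-\sigma_{0}\leq\sigma\leq\sigma_{0}\}$ with small $\sigma_{0}>0$, we see that the classes are open. Since the interval is connected, there is only one class.
\end{proof}

\subsection{A radial pair that is bounded in the past}

\begin{lemma}
\label{LEM: Start}
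There is a radial pair that ends with a mode and whose process is bounded on $(-\infty,0]$.
\end{lemma}
\begin{proof}
We use only the first complex copy. Since $\mu(0)>\Lambda^{-1}$, there are $p_{0}\in i\R$ and $\zeta$ such that $d(p_{0})\neq0$ and $|\zeta|<\Lambda|W(p_{0})\zeta|$. Fix a smooth positive function $b$ on $\R$ with $b'<0$ and $b(\rho)=1/\rho$ for $\rho\geq1$. For $\varepsilon>0$ and $f\in\mathcal{P}$, formula \eqref{EQ: Calculus} gives
\begin{equation*}
f(\partial)\left[e^{p_{0}t}b(e^{\varepsilon t})\right]=e^{p_{0}t}f_{\varepsilon}(e^{\varepsilon t}),\qquad
f_{\varepsilon}(\rho):=\sum_{l}\int e^{p_{0}\theta}b_{l}(\rho e^{\varepsilon\theta})\,d\lambda_{l}(\theta),
\end{equation*}
where $b_{l}:=(p_{0}+\varepsilon\rho\frac{d}{d\rho})^{l}b$. The function $f_{\varepsilon}$ is smooth on the whole line, including $\rho\leq0$. It tends to $f(p_{0})b$ in $C^{1}[-2,3]$ as $\varepsilon\to0$. For small $\varepsilon$ it equals $f(p_{0}-\varepsilon)/\rho$ when $\rho\geq2$.

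Hence the process $P:=P[e^{p_{0}t}b(e^{\varepsilon t})\zeta/d(p_{0})]$ has the form $e^{p_{0}t}(X_{\varepsilon},Z_{\varepsilon},Y_{\varepsilon})(e^{\varepsilon t})$ with smooth functions $X_{\varepsilon},Z_{\varepsilon},Y_{\varepsilon}$ on $\R$. In particular, it is bounded in the past. For $e^{\varepsilon t}\geq2$ it is a nonzero multiple of the mode $(p_{0}-\varepsilon,\zeta,1)$. Moreover, $Z_{\varepsilon}\to b\zeta$ and $Y_{\varepsilon}\to bW(p_{0})\zeta$ in $C^{1}[-2,3]$.

Put $K_{0}:=K_{p_{0}-\varepsilon,\zeta}$ and $e:=\chi\cdot(Z_{\varepsilon}-K_{0}Y_{\varepsilon})$, where $\chi$ is a fixed smooth function that equals $0$ for $\rho\leq-1$ and $1$ for $\rho\geq0$. Then $e$ vanishes outside $[-1,2]$ and tends to zero in $C^{1}$. Apply Lemma \ref{LEM: Correction} to $Y_{\varepsilon}$ and $e$ on $[-2,3]$. It gives $R(\cdot)$ such that $\|R\|+\|R'\|\to0$ uniformly as $\varepsilon\to0$ and
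\begin{equation*}
Z_{\varepsilon}=\left(K_{0}+R(\ln|Y_{\varepsilon}|)\right)Y_{\varepsilon}\qquad\text{for all }\rho\geq0.
\end{equation*}
The operators are complex linear and $|e^{p_{0}t}|=1$. So $(P,K_{0}+R(\cdot))$ is a radial pair for small $\varepsilon$.
\end{proof}

\section{Lower bounds for the Assouad dimension}
\label{SEC: Lower}

From now on $N\geq4$ and \textbf{(CTRL)} holds. Processes and feedbacks of the first four copies are extended by zero to the remaining ones.

\subsection{Modes that decay faster than many other solutions}

A \textit{target} is a triple $(\m,K,E)$ of the following kind. The mode $\m=(p,\zeta,1)$ is supported by $K$. The space $E$ is a finite-dimensional translation-invariant real space of exponential polynomial solutions to \eqref{EQ: Nonlinear} with $F=K$, and all their exponents have real parts greater than $\Re p$. The \textit{dimension} of the target is $\dim E+2$.

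\begin{lemma}
\label{LEM: Targets}
If $j(\Lambda)<\infty$, there is a target of dimension $Nj(\Lambda)$. If $j(\Lambda)=\infty$, there are targets of arbitrarily large dimension, and for $-\nu_{\Lambda}<a_{D}$ they can be chosen with the same $\m$ and $K$.
\end{lemma}
\begin{proof}
For unit vectors $\zeta\in\Xi^{\CC}$, $\eta\in\M^{\CC}$ and a number $c\in\CC$ with $|c|>\Lambda^{-1}$ put
\begin{equation*}
w(p):=(W(p)\zeta,\eta),\qquad K_{c}:=c^{-1}(\,\cdot\,,\eta)\zeta.
\end{equation*}
Then $\|K_{c}\|<\Lambda$. One complex copy with the feedback $K_{c}$ has the characteristic determinant
\begin{equation*}
d_{c}(p):=\det\left(\Delta(p)-\widetilde{B}K_{c}\gamma(p)\right)=d(p)\left(1-c^{-1}w(p)\right).
\end{equation*}

Suppose first that $j:=j(\Lambda)<\infty$. Take $\nu'\in(0,\nu_{\Lambda})$ such that all the $j$ roots from \eqref{EQ: NuJ} satisfy $\Re p>-\nu'$. We can choose $\zeta$ and $\eta$ so that $|w(p_{1})|>\Lambda^{-1}$ at some point $p_{1}$ of the strip $-\nu_{\Lambda}<\Re p<-\nu'$. This strip contains no roots. By item 1) of Lemma \ref{LEM: Roots}, the meromorphic function $w$ is not constant and has no nonzero purely imaginary period.

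We claim that for almost every $c$ the solutions of $w(p)=c$ are simple and have pairwise distinct real parts. The critical values of $w$ form a countable set. For the other values, all solutions are given by countably many local inverses of $w$. Let $g_{1}$ and $g_{2}$ be two of them, considered on a component of their common domain. If $\Re(g_{1}-g_{2})$ vanishes on a set of positive measure, then $g_{1}-g_{2}$ is a purely imaginary constant. This constant is a period of $w$, so $g_{1}=g_{2}$. The claim follows.

Since $w$ is an open map, we can take such a value $c=w(p_{2})$ with $p_{2}$ in the strip and $|c|>\Lambda^{-1}$. By item 3) of Lemma \ref{LEM: Roots}, there is $\nu\in(-\Re p_{2},\nu_{\Lambda})$ that is admissible for $|c|^{-1}$. Then $|w|<|c|$ on the boundary of every large half-disc $\{\Re p\geq-\nu,\ |p+\nu|\leq R\}$. By the Rouch\'{e} theorem, $d_{c}$ has exactly $j$ zeros with $\Re p>-\nu$.

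Let $p_{*}$ be one of them with the least real part. Then $-\nu<\Re p_{*}\leq\Re p_{2}$, so $d$ does not vanish on the vertical line through $p_{*}$. The zeros of $d_{c}$ on this line therefore solve $w(p)=c$. By the choice of $c$, the zero $p_{*}$ is simple and the other $j-1$ zeros lie strictly to its right.

We have $|W(p_{*})\zeta|\geq|c|$ and $K_{c}W(p_{*})\zeta=\zeta$. Thus $\m:=(p_{*},\zeta,1)$ is a mode supported by $K:=K_{c}\oplus0$. The other $j-1$ zeros of $d_{c}$ give a space of solutions of real dimension $2(j-1)$ in the first complex copy. Each of the remaining $N-2$ real copies has zero feedback and gives a space of dimension $j$ with exponents in $\Re p>-\nu'$. The sum $E$ of these spaces has dimension $Nj-2$, as required.

Now suppose that infinitely many roots satisfy $\Re p>-\nu_{\Lambda}$. Given finitely many of them, take a mode $(p,\zeta,1)$ with $p$ to the left of them all. Put $K:=K_{p,\zeta}\oplus0$ and let $E$ consist of the corresponding solutions in the second complex copy. If $-\nu_{\Lambda}<a_{D}$, then a single mode with $\Re p<a_{D}$ has infinitely many roots to its right, by item 2) of Lemma \ref{LEM: Roots}.

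In the remaining case $\nu_{\Lambda}=\infty$ and $d$ has finitely many zeros. Fix $c$. We claim that $d_{c}$ has infinitely many zeros for some $\zeta$ and $\eta$. Both $d$ and $d_{c}$ have exponential type and are asymptotic to $p^{n}$ as $p\to+\infty$ along the real axis. By the Hadamard factorization theorem, such a function with finitely many zeros is a monic polynomial of degree $n$. If the claim were false, then $w=c(d-d_{c})/d$ would be a rational function vanishing at infinity for all $\zeta$ and $\eta$. This would give $\mu(\nu)\to0$ as $\nu\to+\infty$, contrary to $\nu_{\Lambda}=\infty$. We can now repeat the previous construction with the zeros of $d_{c}$ and with $K:=K_{p,\zeta}\oplus K_{c}$.
\end{proof}

\subsection{Spreading solutions over a grid}

A mode and its rotations fill a punctured plane. We now give finitely many of these solutions tiny displacements in the directions of $E$. Since the mode decays faster than the elements of $E$, the displacements eventually become comparable with it. Let $\mathbb{T}:=\R/2\pi\mathbb{Z}$.

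\begin{lemma}
\label{LEM: Grid}
For each target $(\m,K,E)$ of dimension $D$ there are a $D$-dimensional subspace $\mathbb{L}\subset\E^{N}$ and a constant $c$ with the following property. Let $P=(x,\xi,y)$ be a nonzero multiple of $\m$, let $\Phi\subset\mathbb{T}$ be an open set of measure greater than $\pi$, and let $t_{0}\in\R$, $\varepsilon>0$ and an integer $k\geq2$ be given. Then there exist $t_{1}>t_{0}$, an open set $\Phi'\subset\Phi$ of measure greater than $\pi$, a map $G\in C^{\infty}(\M^{N};\Xi^{N})$ and a set $S\subset\mathbb{L}$ such that:
\begin{enumerate}
\item[1)] $\|G\|_{C^{k}}<\varepsilon$, and the support of $G$ lies in the shell
\begin{equation*}
\mathcal{U}:=\{v\in\M^{N}\mid|y(t_{1})|<|v|<|y(t_{0})|\}.
\end{equation*}
Moreover, $G(e^{i\varphi}y(t))=0$ for all $\varphi\in\Phi'$ and $t\in\R$.
\item[2)] Each point of $S$ is a segment $\widetilde{x}_{t'}$, with $t'>t_{0}$, of a process $(\widetilde{x},\widetilde{\xi},\widetilde{y})$ that equals $e^{i\varphi}P$ for $t\leq t_{0}$ with some $\varphi\in\Phi$ and satisfies
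\begin{equation*}
\widetilde{y}(t)\in\mathcal{U},\qquad\widetilde{\xi}(t)=K\widetilde{y}(t)+G(\widetilde{y}(t))\qquad\text{for }t_{0}<t\leq t'.
\end{equation*}
\item[3)] $\#S=k^{D}$, $\diam S\leq ck\sep S$, and all points of $S$ have norm at most $c|y(t_{0})|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\m=(p,\zeta,1)$ and $\nu:=-\Re p$. After a time shift and a dilation, which only changes $\varepsilon$, we may assume that $t_{0}=0$ and $|y(t)|=e^{-\nu t}$.

\textit{Step 1. The displaced processes.} For $w\in E$ we have $e^{\nu t}|Cw_{t}|\to0$ as $t\to-\infty$, where $C$ acts in each copy. So we can fix a basis of $E$, depending only on the target, such that
\begin{equation}
\label{EQ: SmallBasis}
|Cw_{t}|\leq\tfrac{1}{2}e^{-\nu t}\qquad\text{for }t\leq1
\end{equation}
holds for all $w$ with coordinates in $[0,1]$. Let $E_{k}$ be the set of the $k^{D-2}$ elements with coordinates in $\{1/k,2/k,\ldots,1\}$.

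Apply Lemma \ref{LEM: SwitchOn} in each copy to the basis elements. This gives $t_{*}>1$ and a linear map $w\mapsto P^{w}$ from $E$ to processes such that $P^{w}(t)=0$ for $t\leq1$ and $P^{w}(t)=(w(t),KCw_{t},Cw_{t})$ for $t\geq t_{*}$. For $T>0$ put
\begin{equation*}
w^{T}:=e^{-\nu T}w(\cdot-T)\in E.
\end{equation*}
All the exponents in $E$ have real parts greater than $-\nu$, so $w^{T}\to0$ as $T\to+\infty$.

Since $\Phi$ has measure greater than $\pi$, it contains points $\varphi_{1},\ldots,\varphi_{k}$ at mutual distances at least $1/k$. For each index $\kappa=(l,w)\in\{1,\ldots,k\}\times E_{k}$ choose a point $\varphi_{\kappa}\in\Phi$ within $1/(4k)$ of $\varphi_{l}$, all these points being distinct. Surround them by pairwise disjoint closed arcs $I_{\kappa}\subset\Phi$, so short that $\Phi':=\Phi\setminus\bigcup_{\kappa}I_{\kappa}$ has measure greater than $\pi$. Put
\begin{equation*}
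(x^{\kappa},\xi^{\kappa},y^{\kappa}):=e^{i\varphi_{\kappa}}P+P^{w^{T}},\qquad e^{\kappa}:=\xi^{\kappa}-Ky^{\kappa}.
\end{equation*}
The residual $e^{\kappa}$ vanishes outside $[1,t_{*}]$. As $T\to+\infty$, we have $e^{\kappa}\to0$ and $y^{\kappa}\to e^{i\varphi_{\kappa}}y$ with all derivatives, uniformly on compact intervals. By \eqref{EQ: SmallBasis},
\begin{equation}
\label{EQ: StayInShell}
\tfrac{1}{2}e^{-\nu t}\leq|y^{\kappa}(t)|\leq\tfrac{3}{2}e^{-\nu t}\qquad\text{for }t_{*}\leq t\leq T+1.
\end{equation}

\textit{Step 2. The map $G$.} Put $\rho:=e^{-\nu(t_{*}+1)}$ and fix $t_{**}$ with $\frac{3}{2}e^{-\nu t_{**}}<\rho$. The spirals $\{e^{i\varphi}y(t)\mid t\in\R\}$, $\varphi\in\mathbb{T}$, are pairwise disjoint. Those with $\varphi$ outside the interior of $I_{\kappa}$ cut a compact set out of $\{\rho\leq|v|\leq1\}$. So there is a smooth function $\chi_{\kappa}$ on $\M^{N}$, independent of $T$, that equals $1$ near the arc $e^{i\varphi_{\kappa}}y([1,t_{*}])$ and whose support lies in $\{\rho<|v|<1\}$ and misses this compact set.

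For large $T$ the function $s_{\kappa}(t):=\ln|y^{\kappa}(t)|$ is a decreasing diffeomorphism of $[0,t_{**}]$ onto an interval containing $[\ln\rho,0]$. Its inverse converges to $s\mapsto-s/\nu$ on $[\ln\rho,0]$ with all derivatives. Define
\begin{equation*}
G(v):=\sum_{\kappa}\chi_{\kappa}(v)\,e^{\kappa}\left(s_{\kappa}^{-1}(\ln|v|)\right),
\end{equation*}
where each term is zero outside the support of $\chi_{\kappa}$. Then $G$ is smooth and $\|G\|_{C^{k}}\to0$ as $T\to+\infty$. It vanishes on the spirals with $\varphi\in\Phi'$.

For large $T$ we have $\chi_{\kappa}(y^{\kappa}(t))=1$ on $[1,t_{*}]$, and $\chi_{\kappa'}(y^{\kappa}(t))=0$ on $[0,t_{**}]$ for $\kappa'\neq\kappa$. Hence
\begin{equation}
\label{EQ: ExactResidual}
G(y^{\kappa}(t))=e^{\kappa}(t)
\end{equation}
for $t\in[0,t_{**}]$. For $t\in[t_{**},T+1]$ we have $|y^{\kappa}(t)|<\rho$ by \eqref{EQ: StayInShell}, so both sides of \eqref{EQ: ExactResidual} vanish. Fix such a large $T>t_{**}+\tau$ and choose $t_{1}$ with $e^{-\nu t_{1}}<\frac{1}{2}e^{-\nu(T+1)}$. Then items 1) and 2) hold for
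\begin{equation*}
S:=\{x^{\kappa}_{T+\theta}\mid\kappa\in\{1,\ldots,k\}\times E_{k},\ \theta\in\{1/k,2/k,\ldots,1\}\}.
\end{equation*}

\textit{Step 3. The geometry of $S$.} Put $\mathbb{L}:=\CC x_{0}\oplus\{w_{0}\mid w\in E\}$. An exponential polynomial is determined by any of its segments, and the exponents of the two summands have different real parts. So the sum is direct and has real dimension $D$. The map
\begin{equation*}
\Psi(\varphi,\theta,w):=e^{i\varphi+p\theta}x_{0}+w_{\theta}
\end{equation*}
is a diffeomorphism of $\mathbb{T}\times\R\times E$ onto an open subset of $\mathbb{L}$, because $\Re p\neq0$. Hence it is bi-Lipschitz on the compact set where $\theta$ and the coordinates of $w$ lie in $[0,1]$. The constants depend only on the target, since the normalization determines $x_{0}$ up to a unimodular factor. For $\kappa=(l,w)$ we have
\begin{equation*}
x^{\kappa}_{T+\theta}=e^{-\nu T}\,\Psi(\varphi_{\kappa}+T\Im p,\theta,w).
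\end{equation*}
Any two of the $k^{D}$ arguments of $\Psi$ appearing here differ by at least $1/(2k)$ in some coordinate. This gives item 3).
\end{proof}

\subsection{Proof of Theorem \ref{TH: Main}}

\begin{proof}[Proof of Theorem \ref{TH: Main}]
It remains to construct the examples. Let $(\m_{k},K_{k},E^{k})$, $k=2,3,\ldots$, be any sequence of targets. We will find $F$ with $\Lip F\leq\Lambda$ such that $\dim_{A}\AF$ is at least the dimension of every target that occurs in the sequence infinitely often.

Begin with the radial pair $(P,K)$ from Lemma \ref{LEM: Start}, and put $\Phi_{1}:=\mathbb{T}$ and $t_{1}^{+}:=0$. At step $k$ we do the following.

First, using Corollary \ref{COR: AllModes} and Lemma \ref{LEM: Gluing}, we modify the pair so that it ends with $\m_{k}$ and $K(-\infty)=K_{k}$. The process is left unchanged for $t\leq t^{+}_{k-1}$, and the feedback for $s\geq\ln|y(t^{+}_{k-1})|$. If the pair already ends in this way, we do not modify it.

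Second, we choose $t_{k}^{-}>t_{k-1}^{+}$ so large that $P$ is a multiple of $\m_{k}$ for $t\geq t_{k}^{-}-2\tau$, that $K(s)=K_{k}$ for $s\leq\ln|y(t_{k}^{-})|$, and that $|y(t_{k}^{-})|<1/k$. We apply Lemma \ref{LEM: Grid} to this multiple of $\m_{k}$ with
\begin{equation*}
\Phi=\Phi_{k-1},\qquad t_{0}=t_{k}^{-},\qquad\varepsilon=\min\{2^{-k},\Lambda-\|K_{k}\|\}.
\end{equation*}
Denote the resulting $t_{1}$, $\Phi'$, $G$, $\mathcal{U}$ and $S$ by $t_{k}^{+}$, $\Phi_{k}$, $G_{k}$, $\mathcal{U}_{k}$ and $S_{k}$.

Since $|y(t_{k}^{-})|\to0$, the family $K(\cdot)$ stabilizes on every half-line $[s_{0},\infty)$. With the limit family we define $F(0):=0$ and
\begin{equation}
\label{EQ: FinalF}
F(v):=K(\ln|v|)v+\sum_{k\geq2}G_{k}(v)\qquad\text{for }v\neq0.
\end{equation}
The series converges on $\M^{N}$ with all derivatives. The shells $\mathcal{U}_{k}$ are disjoint, and $F=K_{k}+G_{k}$ on $\mathcal{U}_{k}$. By the choice of $\varepsilon$, \eqref{EQ: RadialDerivative} and \textbf{(RAD1)}, we have $\|F'(v)\|<\Lambda$ for all $v\neq0$. Since $F$ is continuous at the origin, $\Lip F\leq\Lambda$.

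Let $\varphi\in\Phi_{k-1}$. The output of $e^{i\varphi}P$ lies in $\mathcal{U}_{l}$ exactly for $t\in(t_{l}^{-},t_{l}^{+})$. For $l<k$ the map $G_{l}$ vanishes on it there, since $\varphi\in\Phi_{l}$. By \textbf{(RAD2)}, the process $e^{i\varphi}P$ therefore gives a bounded solution to \eqref{EQ: Nonlinear} on $(-\infty,t_{k}^{-}]$. Concatenating these solutions with the processes from item 2) of Lemma \ref{LEM: Grid}, we obtain $S_{k}\subset\AF$.

Suppose that a target of dimension $D$ occurs for infinitely many $k$. For these $k$ the sets $S_{k}$ have $k^{D}$ points, satisfy $\diam S_{k}/\sep S_{k}\leq ck$ with one constant $c$, and shrink to zero. So the intersection of $\AF$ with any neighborhood of zero has Assouad dimension at least $D$.

If $\m_{k}$ and $K_{k}$ do not depend on $k$, then $K(\cdot)$ is constant near $-\infty$. In this case $F\in C^{\infty}$. Its derivative has norm less than $\Lambda$ at every point and is constant outside a ball, so $\Lip F<\Lambda$.

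Now we take the targets from Lemma \ref{LEM: Targets}. A constant sequence gives item 1) and the first statement of item 2). A sequence in which targets of arbitrarily large dimension each occur infinitely often gives the other two statements of item 2).

Finally, the outputs of all the solutions used above lie in one ball. For larger values of $s$ we may move $K(s)$ along the segment from $K(+\infty)$ to $K_{\infty}$, so slowly that \eqref{EQ: RadialDerivative} stays below $\Lambda$. That estimate does not require complex linearity. This gives $F=K_{\infty}$ outside a larger ball.
\end{proof}

\begin{remark}
For each target the sets $S_{k}$ lie in a fixed finite-dimensional space. So the lower bounds hold for any norm on $\E^{N}$, in particular for the Hilbert norm used in \cite{AnikushinNeutral}.
\end{remark}

\section{Particular classes of equations}
\label{SEC: Examples}

\subsection{An equation for which the frequency inequality fails on every line}

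Put
\begin{equation*}
h(q):=(q^{2}+1)(q^{2}+4),\qquad W_{0}(q):=\frac{qe^{-5q}}{h(q)+q},\qquad M(\sigma):=\sup_{\omega\in\R}|W_{0}(\sigma+i\omega)|.
\end{equation*}
The polynomial $h(q)+q=q^{4}+5q^{2}+q+4$ has no real and no purely imaginary zeros, and the sum of its zeros is $0$. So its zeros form two conjugate pairs with real parts $a$ and $-a$ for some $a>0$. We have
\begin{equation*}
|W_{0}(i\omega)|^{2}=\frac{\omega^{2}}{h(i\omega)^{2}+\omega^{2}}.
\end{equation*}
Thus $M(0)=1$, and this value is attained at the two frequencies $|\omega|=1$ and $|\omega|=2$.

\begin{lemma}
\label{LEM: AllLines}
There is $\nu_{0}\in(a,2a)$ such that $M(\sigma)\geq1$ for all $\sigma\leq\nu_{0}$.
\end{lemma}
\begin{proof}
We have $W_{0}(q)=e^{-5q}/(1+h(q)/q)$, and the derivative of $h(q)/q$ at $2i$ equals $-6$. Hence $(W_{0}'/W_{0})(2i)=1$, and $M(\sigma)>1$ for small $\sigma>0$. By the three lines theorem, $\ln M$ is convex on $[0,a)$, so $M>1$ on $(0,a)$. Since $W_{0}$ has a pole with real part $a$, we also have $M>1$ on $[a,\nu_{0}]$ if $\nu_{0}>a$ is close to $a$.

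For the lines in the left half-plane take $q=i-\sigma$ with $\sigma>0$. Then
\begin{equation*}
\frac{h(q)}{q}=-6\sigma\left(1+\frac{i\sigma}{2}\right)\left(1+\frac{i\sigma}{3}\right)\frac{1-i\sigma}{1+i\sigma}=-\varrho e^{i\vartheta},
\end{equation*}
where $\varrho=\sigma\sqrt{(4+\sigma^{2})(9+\sigma^{2})}\leq\frac{13}{2}\sigma+\sigma^{3}$ and $|\vartheta|\leq2\sigma$. For $\sigma\leq1/5$ we have $\varrho\leq2\cos\vartheta$, so $|1-\varrho e^{i\vartheta}|\leq1$. For $\sigma\geq1/5$ we have
\begin{equation*}
1+\varrho\leq1+5\sigma+\tfrac{25}{2}\sigma^{2}+\sigma^{3}\leq e^{5\sigma}.
\end{equation*}
In both cases $|W_{0}(q)|\geq1$.
\end{proof}

Let $\tau=5$ and let $\pi_{0}x,\ldots,\pi_{3}x$ denote the coordinates of $x\in\R^{4}$. Our system is
\begin{equation}
\label{EQ: Example}
\begin{split}
\left(\tfrac{d}{dt}+\nu_{0}\right)\pi_{l}x&=\pi_{l+1}x\qquad\text{for }l=0,1,2,\\
\left(\tfrac{d}{dt}+\nu_{0}\right)\pi_{3}x&=-4\pi_{0}x-\pi_{1}x-5\pi_{2}x+\xi,\\
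y(t)&=e^{-5\nu_{0}}\pi_{1}x(t-5).
\end{split}
\end{equation}
It is in companion form, so it satisfies \textbf{(CTRL)}. Its roots are simple and have real parts $\pm a-\nu_{0}<0$. Its transfer function is $W(p)=W_{0}(p+\nu_{0})$. Hence $\mu(\nu)=M(\nu_{0}-\nu)\geq1$ for all $\nu\geq0$, which is item 1) of Theorem \ref{TH: Three}.

\subsection{Proof of Theorem \ref{TH: Three}}

For $N$ copies of \eqref{EQ: Example}, the quantities $\pi_{l}x$, $\xi$ and $y$ belong to $\R^{N}$. On $(\R^{N})^{4}$ consider the quadratic form
\begin{equation}
\label{EQ: FormQ}
\begin{split}
Q(a_{0},a_{1},a_{2},a_{3})&:=4|a_{0}|^{2}+5|a_{1}|^{2}-|a_{2}|^{2}+2(a_{1},a_{3})\\
&\phantom{:}=4|a_{0}|^{2}+5\left|a_{1}+\tfrac{1}{5}a_{3}\right|^{2}-|a_{2}|^{2}-\tfrac{1}{5}|a_{3}|^{2}.
\end{split}
\end{equation}
For $\phi\in\E^{N}$ put $\Pi\phi:=(\pi_{2}\phi(0),\pi_{3}\phi(0))\in\R^{2N}$ and
\begin{equation*}
V(\phi):=Q(\phi(0))+\int_{-5}^{0}e^{2\nu_{0}\theta}|\pi_{1}\phi(\theta)|^{2}d\theta,\qquad
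U(\phi):=|\phi(0)|^{2}+\int_{-5}^{0}e^{2\nu_{0}\theta}|\pi_{1}\phi(\theta)|^{2}d\theta.
\end{equation*}
Then $|V|\leq cU$ and $V(\phi)\geq-|\Pi\phi|^{2}$. Here and below, $c$ denotes constants that do not depend on the solutions.

Let $1<\Lambda_{1}\leq2$ and $\Lip F\leq\Lambda_{1}$. The difference $x$ of two solutions defined for $t\geq0$ satisfies \eqref{EQ: Example} with $|\xi|\leq\Lambda_{1}|y|$. The variation of constants formula, used first on $[0,5]$ and then on $[5,6]$, gives
\begin{equation}
\label{EQ: StepBound}
\max_{0\leq t\leq6}|x(t)|^{2}+\int_{0}^{6}|y(t)|^{2}dt\leq cU(x_{0}).
\end{equation}
Put $u:=e^{\nu_{0}t}\pi_{0}x$, $v:=e^{\nu_{0}t}\pi_{1}x$ and $f:=e^{\nu_{0}t}\xi$. For $t\geq0$ we have
\begin{equation*}
u^{(l)}=e^{\nu_{0}t}\pi_{l}x\ \ (l\leq3),\qquad h(\partial)u+u'=f,\qquad e^{\nu_{0}t}y(t)=v(t-5).
\end{equation*}
A direct computation gives $\frac{d}{dt}Q(u,u',u'',u''')=2(h(\partial)u,u')=|f|^{2}-|h(\partial)u|^{2}-|u'|^{2}$. Moreover,
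\begin{equation}
\label{EQ: WeightedV}
e^{2\nu_{0}t}V(x_{t})=Q(u,u',u'',u''')+\int_{t-5}^{t}|v(s)|^{2}ds.
\end{equation}
Consequently,
\begin{equation}
\label{EQ: Balance}
e^{12\nu_{0}}V(x_{6})+I_{1}+I_{2}=V(x_{0})+(\Lambda_{1}^{2}-1)\int_{0}^{6}|v(t-5)|^{2}dt,
\end{equation}
where
\begin{equation*}
I_{1}:=\int_{0}^{6}|h(\partial)u|^{2}dt,\qquad I_{2}:=\int_{0}^{6}\left(\Lambda_{1}^{2}|v(t-5)|^{2}-|f(t)|^{2}\right)dt
\end{equation*}
have nonnegative integrands.

If we had $\Lambda_{1}=1$, this identity would make the cone $V\leq0$ invariant for every $N$. The next lemma shows that for $N\leq3$ the invariance is strict and survives an increase of the Lipschitz constant.

\begin{lemma}
\label{LEM: Cone}
There exist $\eta>0$ and $\Lambda_{1}>1$ such that for $N\leq3$ and $\Lip F\leq\Lambda_{1}$ the difference $x$ of any two solutions satisfies the following.
\begin{enumerate}
\item[1)] If $V(x_{0})\leq\eta U(x_{0})$, then $V(x_{6})\leq-\eta U(x_{0})$.
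\item[2)] If $V(x_{0})\geq\eta U(x_{0})$, then $V(x_{6})\leq e^{-6\nu_{0}}V(x_{0})$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat a fixed $N\leq3$. Suppose that item 1) fails for $\eta=1/k$ and $\Lambda_{1}=1+1/k$, where $k=1,2,\ldots$. By \eqref{EQ: StepBound}, the corresponding differences $x^{k}$ have $U(x^{k}_{0})\neq0$. We only use the linear equation and the inequality $|\xi|\leq\Lambda_{1}|y|$, so we may normalize $U(x^{k}_{0})=1$. Then $V(x^{k}_{0})\leq1/k$ and $V(x^{k}_{6})>-1/k$. By \eqref{EQ: StepBound} and \eqref{EQ: Balance}, the four quantities $V(x_{0}^{k})$, $V(x_{6}^{k})$, $I_{1}$ and $I_{2}$ all tend to zero.

Pass to a subsequence along which $x^{k}(0)$ converges. Since $I_{1}\to0$, the functions $u^{k}$ converge in $C^{3}[0,6]$ to a solution $u$ of $h(\partial)u=0$, and $f^{k}\to u'$ in $L_{2}(0,6)$. Since $I_{2}\to0$, we get $|u'(t)|^{2}=|u'(t-5)|^{2}$ on $[5,6]$, and then on $\R$ by analyticity. Thus $|u'|^{2}$ has the periods $5$ and $2\pi$, and so it is constant.

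Write $u'(t)=\Re(b_{1}e^{it}+b_{2}e^{2it})$ with $b_{1},b_{2}\in\CC^{N}$. Up to nonzero factors, the coefficients of $e^{it}$, $e^{2it}$, $e^{3it}$ and $e^{4it}$ in $|u'|^{2}$ are
\begin{equation*}
\overline{b_{1}}\cdot b_{2},\qquad b_{1}\cdot b_{1},\qquad b_{1}\cdot b_{2},\qquad b_{2}\cdot b_{2},
\end{equation*}
where the dot denotes the bilinear product. All of them vanish. This means that the vectors $\Re b_{1}$, $\Im b_{1}$, $\Re b_{2}$ and $\Im b_{2}$ are pairwise orthogonal and that $|\Re b_{l}|=|\Im b_{l}|$ for $l=1,2$. Since $N\leq3$, we must have $b_{1}=0$ or $b_{2}=0$.

So $u$ moves along a circle of some radius $R\geq0$ centered at the origin, with angular velocity $\omega\in\{1,2\}$. By \eqref{EQ: FormQ} and \eqref{EQ: WeightedV},
\begin{equation*}
0=\lim_{k\to\infty}e^{12\nu_{0}}V(x_{6}^{k})=R^{2}(4+10\omega^{2}-3\omega^{4}).
\end{equation*}
The bracket equals $11$ or $-4$. Hence $R=0$ and $x^{k}(0)\to0$. But then $V(x_{0}^{k})-U(x_{0}^{k})\to0$, which contradicts $V(x_{0}^{k})\to0$. This proves item 1).

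Now keep $\eta$ fixed. If $V(x_{0})\geq\eta U(x_{0})$, then \eqref{EQ: StepBound} and \eqref{EQ: Balance} give
\begin{equation*}
e^{12\nu_{0}}V(x_{6})\leq\left(1+c(\Lambda_{1}^{2}-1)/\eta\right)V(x_{0}).
\end{equation*}
Item 2) follows once $\Lambda_{1}$ is moved close enough to $1$.
\end{proof}

The rest is a version of the graph transform under a cone condition, as in J.~Mallet-Paret and G.R.~Sell \cite{MPS}.

\begin{proof}[Proof of item 2) of Theorem \ref{TH: Three}]
Since $F$ is bounded and $0$ is not a root, the Brouwer theorem gives an equilibrium. After a translation we may assume that $F(0)=0$. Call a solution on $\R$ \textit{slow} if it is $O(e^{(\nu_{0}-a)|t|})$ as $t\to-\infty$. Let $\mathfrak{A}$ be the set of segments of slow solutions. It is invariant and contains $\AF$.

\textit{Step 1. The map $\Pi$ is bi-Lipschitz on $\mathfrak{A}$.} Let $z$ be the difference of two slow solutions, and suppose that $V(z_{0})>0$. Item 1) of Lemma \ref{LEM: Cone} gives, by induction, $V(z_{-6l})>\eta U(z_{-6l})$ for all $l\geq1$. Then item 2) gives
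\begin{equation*}
V(z_{0})\leq e^{-6\nu_{0}l}V(z_{-6l})=O\left(e^{6(\nu_{0}-2a)l}\right)\to0,
\end{equation*}
a contradiction. The same argument applies at any time, so $V(z_{t})\leq0$ for all $t$.

For the difference $z$ of any two solutions, item 1) of the lemma, the inequality $V(\phi)\geq-|\Pi\phi|^{2}$ and \eqref{EQ: StepBound} show that
\begin{equation}
\label{EQ: BackwardBound}
V(z_{0})\leq0\quad\Longrightarrow\quad V(z_{6})\leq0\ \text{ and }\ U(z_{0})+\|z_{6}\|^{2}\leq c|\Pi z_{6}|^{2}.
\end{equation}
In particular, $\Pi$ is bi-Lipschitz on $\mathfrak{A}$.

\textit{Step 2. The map $\Pi$ sends $\mathfrak{A}$ onto $\R^{2N}$.} Let $\mathbb{L}$ be the $2N$-dimensional space of segments of the solutions with $F=0$ that correspond to the roots with real part $a-\nu_{0}$. Step 1 for $F=0$ shows that $V\leq0$ on $\mathbb{L}$. The form $U$ is positive definite on $\mathbb{L}$.

Let $\psi^{t}$ be the semiflow of the nonlinear equation. Iterating \eqref{EQ: BackwardBound}, we see that $\Pi\psi^{6k}\colon\mathbb{L}\to\R^{2N}$ is a continuous injection with a Lipschitz inverse. Its image is closed, and it is open by invariance of domain. So for each $b\in\R^{2N}$ there is a solution $x^{k}$ on $[-6k,0]$ with $x^{k}_{-6k}\in\mathbb{L}$ and $\Pi x^{k}_{0}=b$.

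Applying \eqref{EQ: BackwardBound} to the difference with the zero solution, we find that the $x^{k}$ are bounded on each compact subinterval of $(-\infty,0]$, uniformly in large $k$. By the equation, so are their derivatives. A subsequence therefore converges to a solution $x$ on $(-\infty,0]$ with $\Pi x_{0}=b$.

The spectral component of $x^{k}(t)\in\R^{4N}$ that corresponds to the roots with real part $-a-\nu_{0}$ starts from zero and solves a stable linear ODE with bounded forcing. So this component of $x$ is bounded. The other component solves an ODE with bounded forcing and semisimple eigenvalues of real part $a-\nu_{0}$. Hence $x$ is slow and $b\in\Pi\mathfrak{A}$.

\textit{Step 3. Exponential tracking.} Let $x$ be any solution defined for $t\geq0$. For $k\geq1$ take the slow solution $w^{k}$ with $\Pi w^{k}_{6k}=\Pi x_{6k}$, and put $z:=x-w^{k}$. Then $V(z_{6k})\geq0$.

If $V(z_{6l})<\eta U(z_{6l})$ for some $0\leq l<k$, then $U(z_{6l})>0$. Item 1) of Lemma \ref{LEM: Cone} would give $V(z_{6l+6})<0$ and, by induction, $V(z_{6k})<0$. So this does not happen, and item 2) yields
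\begin{equation}
\label{EQ: Tracking}
\eta U(z_{6l})\leq V(z_{6l})\leq e^{-6\nu_{0}l}V(z_{0})\qquad\text{for }0\leq l<k.
\end{equation}
By Step 1, $V(x_{0}-z_{0})=V(w_{0}^{k})\leq0$. Expanding the left-hand side, we get
\begin{equation*}
\eta U(z_{0})\leq V(z_{0})\leq c\left(U(z_{0})^{1/2}U(x_{0})^{1/2}+U(x_{0})\right).
\end{equation*}
Hence $U(z_{0})\leq cU(x_{0})$ and $|\Pi w_{0}^{k}|\leq c\|x_{0}\|$. So a subsequence of $w_{0}^{k}$ converges to the segment $w_{0}$ of a slow solution $w$, and $\|w_{0}\|\leq c\|x_{0}\|$. Passing to the limit in \eqref{EQ: Tracking} and using \eqref{EQ: StepBound}, we obtain
\begin{equation*}
\|x_{t}-w_{t}\|\leq ce^{-\nu_{0}t/2}\|x_{0}\|\qquad\text{for all }t\geq0.\qedhere
\end{equation*}
\end{proof}

\subsection{The exact threshold for small delays}

Consider the equation in $\R^{N}$ given by
\begin{equation}
\label{EQ: SmallDelays}
\frac{d}{dt}\left[x(t)-\varkappa x(t-\tau)\right]=F\left(x(t-\tau_{1}),\ldots,x(t-\tau_{r})\right),
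\end{equation}
where $0\leq\varkappa<1$ and the delays $\tau_{l}\in[0,\tau]$ are not all zero. The constant $\Lip F$ refers to the Euclidean norms. Put
\begin{equation}
\label{EQ: Threshold}
\Lambda_{*}:=\max_{\nu>0}\frac{\nu(1-\varkappa e^{\nu\tau})}{\left(\sum_{l=1}^{r}e^{2\nu\tau_{l}}\right)^{1/2}}.
\end{equation}

\begin{corollary}
\label{COR: SmallDelays}
\begin{enumerate}
\item[1)] For every $\Lambda_{0}\in(0,\Lambda_{*})$ there is an admissible $\nu$ with exactly one root in $\Re p>-\nu$. So $\dim_{A}\AF\leq N$ whenever $\Lip F<\Lambda_{*}$.
\item[2)] Let $N\geq4$ and $\Lambda>\Lambda_{*}$. Then there is $F$ with $\Lip F\leq\Lambda$ such that \eqref{EQ: SmallDelays} has a compact global attractor that has infinite Assouad dimension and lies in no finite-dimensional Lipschitz submanifold. The map $F$ is of class $C^{\infty}$ away from the origin, and everywhere if $\varkappa>0$.
\end{enumerate}
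\end{corollary}
\begin{proof}
Here $n=m=1$ and $\widetilde{B}=1$, so \textbf{(CTRL)} holds. We have $d(p)=p(1-\varkappa e^{-p\tau})$ and $a_{D}=\tau^{-1}\ln\varkappa$. On each vertical line the norm of $W$ is largest on the real axis. Therefore $\mu(0)=\infty$ and
\begin{equation*}
\mu(\nu)=\frac{\left(\sum_{l}e^{2\nu\tau_{l}}\right)^{1/2}}{\nu\,|1-\varkappa e^{\nu\tau}|}\qquad\text{for }\nu>0.
\end{equation*}
For item 1) take a maximum point in \eqref{EQ: Threshold} and apply Lemma \ref{LEM: Upper}.

Let $\Lambda>\Lambda_{*}$. If $\varkappa=0$, then $\nu_{\Lambda}=\infty$. If $\varkappa>0$, then $\mu>\Lambda^{-1}$ on $[0,-a_{D}]$, so $-\nu_{\Lambda}<a_{D}$. In both cases $j(\Lambda)=\infty$. Apply Theorem \ref{TH: Main} with the linear feedback $-\varepsilon x(t-\tau_{1})$ in the role of $K_{\infty}$. Its characteristic equation is
\begin{equation*}
p(1-\varkappa e^{-p\tau})=-\varepsilon e^{-p\tau_{1}}.
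\end{equation*}
A solution with $\Re p\geq0$ would satisfy $|p|\leq\varepsilon/(1-\varkappa)$, and then $p=-\varepsilon/(1-\varkappa)+O(\varepsilon^{2})$. This is impossible for small $\varepsilon>0$. Since $a_{D}<0$, the linear equation is exponentially stable and Remark \ref{REM: Attractor} applies.
\end{proof}

For $\varkappa=0$, $r=1$ and $\tau_{1}=\tau$ we have $\Lambda_{*}=1/(e\tau)$. It is classical that beyond this value the linear equation $\dot{x}(t)=-\Lambda x(t-\tau)$ has no inertial manifold of dimension $N$. That equation still has inertial manifolds of higher dimension. The corollary excludes all finite dimensions.

The explicit condition from \cite[Theorem 4.4]{AnikushinNeutral} counts all the $rN$ scalar measurements in \eqref{EQ: SmallDelays}. It reads
\begin{equation*}
\Lip F<\frac{1}{\sqrt{rN}}\max_{\nu>0}\nu e^{-\nu\tau}(1-\varkappa e^{\nu\tau}).
\end{equation*}
For $r=1$, $\tau_{1}=\tau$ and $N\geq4$ it can thus be improved by exactly the factor $\sqrt{N}$. This gain comes from evaluating the frequency inequality without loss, and no further gain is possible.

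\section{Discussion}
\label{SEC: Discussion}

Under the hypotheses of Theorem \ref{TH: Main}, quadratic functionals with a constant exponent lose nothing for $N\geq4$, either in the allowed Lipschitz constant or in the dimension. So any improvement for such systems, whether by non-quadratic cones or by a change of variables, has to use more information about $F$ than its Lipschitz constant.

For $N\leq3$, Theorem \ref{TH: Three} shows that the pointwise constraint $|\xi(t)|\leq\Lambda|y(t)|$ carries more information than its integral consequence used by the Frequency Theorem. The gain $\Lambda_{1}-1$ there comes from a compactness argument and is not explicit. We do not have a formula for the largest Assouad dimension when $N\leq3$.

Our lower bounds concern the Assouad dimension, which is the one relevant to Lipschitz manifolds. They give no such bounds for the Hausdorff or box-counting dimension. Finally, for retarded equations with $j(\Lambda)=\infty$ we obtained $C^{\infty}$ examples of arbitrarily large dimension, but the example of infinite dimension may fail to be differentiable at one point. We do not know whether it can always be made smooth with four copies.

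\end{document}
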